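\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Mnl}{\mathcal{M}^{\mathrm{nl}}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\fswap}{\mathtt{FSWAP}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ii}{\mathrm{i}}

\title{Free Fermion Distributions Are Hard to Learn at Constant Depth: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nietner showed that the occupation number distributions of free fermion states are hard to learn: unconditionally from statistical queries, and from samples under the learning parity with noise (LPN) assumption. We give a short, self-contained proof of both results. It rests on one circuit, which flips pairs of modes along a path. The edges of the path can be kept short, so neither a sorting network nor a rescaling of the depth is needed. We recover all the original bounds and find that both hardness results already hold for nearest neighbor circuits of constant depth on a line.
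\end{abstract}

\section{Introduction}

Measuring a free fermion state in the occupation number basis gives a \emph{free fermion distribution}. Aaronson and Grewal \cite{AG23} asked whether such distributions can be learned efficiently. For states on $n$ modes whose particle number is not fixed, Nietner \cite{Nie23} gave two negative answers.

First, learning from statistical queries of tolerance $\Omega(2^{-n/3})$ takes $\Omega(2^{n/3})$ queries, both for local circuits of linear depth and for non-local circuits of depth two. At local depth $\omega(\log n)$, polynomially many queries of inverse polynomial tolerance do not suffice. Second, under LPN, an evaluator cannot be learned efficiently from samples at local depth $n^{\Omega(1)}$ or at non-local depth two. Neither can a free fermion state with the right output distribution.

The proof in \cite{Nie23}, which is the only one we know of, follows the scheme of Hinsche et al.\ \cite{HIN22}. It prepares two blocks of even parity, interleaves them with a swap network of linear depth, and adds noise in a separate step. Three simulation lemmas link the resulting distributions to ordinary parities. The query lower bound is then imported from \cite{BFJ94}, and the passage to sublinear depth from \cite{HIN22}.

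\subsection{Our Contribution}

We prove both results with three short lemmas: one circuit construction, and one argument for each type of data access.

\begin{inftheorem}[cf.\ Corollary~\ref{cor:sq}]\label{inf:sq}
Learning a free fermion distribution from expectation values takes exponentially many queries, even for local circuits of constant depth.
\end{inftheorem}

\begin{inftheorem}[cf.\ Corollaries~\ref{cor:lpn} and~\ref{cor:state}]\label{inf:lpn}
Under LPN, the probabilities of a free fermion distribution cannot be learned efficiently from samples, even for local circuits of constant depth.
\end{inftheorem}

The idea is to color the modes with two colors and to draw a path that visits first one color class and then the other. Every edge flips its two endpoints at random. Only the one edge between the classes can change the parity of a class. The output is therefore a noisy parity whose secret is the coloring, and the noise is just one edge of the path. If both colors occur at regular intervals, the edges can be chosen short, so every gate can be applied where its modes already are. This one observation replaces both the global swap network and the passage to sublinear depth. We then argue directly on the strings of even parity, so no second family of distributions and no imported lower bound are needed.

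Several ingredients are due to others. The two elementary gates are those of \cite{Nie23}, and our hard distributions are, up to the order of the modes, the ``fermionized noisy parities'' of that paper with a restriction on the secret. Lemma~\ref{lem:sq} is the standard orthogonality argument for statistical queries \cite{Kea98,BFJ94}, in the short form of \cite{Szo09}. Lemma~\ref{lem:lpn} combines the evaluator reduction of \cite{KMR94} with self-correction \cite{BLR93}. We prove both in full. Independent pair flips on a chain also describe the syndromes of a repetition code, whose learnability is studied in \cite{KZN26}. Global parities hidden in constant depth chains appear in \cite{Abs26}, in the different setting of learning with and without quantum memory. What we add is the match gate construction with short edges, and the shorter proof and stronger statements it yields.

\section{Preliminaries}

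Bit strings are vectors over $\mathbb{F}_2$, with standard basis $e_1,\dots,e_n$. We write $\chi_c(x)=(-1)^{c\cdot x}$. Let $E\subset\{0,1\}^n$ be the set of strings of even parity and let $U$ be the uniform distribution on $E$.

\subsection{Distribution Learning}

An algorithm \emph{$(\epsilon,\delta)$-learns} a class of distributions if, given access to any $P$ in the class, it outputs with probability at least $1-\delta$ a representation of a distribution $Q$ with
\[
\tv(P,Q)=\tfrac12\sum_x|P(x)-Q(x)|<\epsilon .
\]
Access is either by independent \emph{samples} or by \emph{statistical queries} of tolerance $\tau$. Such a query is a function $\phi:\{0,1\}^n\to[-1,1]$, and the oracle may return any number within $\tau$ of $\Ex_P[\phi]$. An \emph{evaluator} represents $Q$ by an algorithm for $x\mapsto Q(x)$. A learner is \emph{efficient} if it and the representation it outputs run in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$.

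\subsection{Free Fermion and Match Gate Distributions}

Up to a global phase, a \emph{match gate} is a two-qubit gate that acts by one $\mathrm{SU}(2)$ matrix on the span of $\ket{00},\ket{11}$ and by another on the span of $\ket{01},\ket{10}$. Circuits of nearest neighbor match gates on a line are free fermion circuits, with one mode per qubit \cite{Val02,TD02}. We use the match gates
\[
\fswap\ket{ab}=(-1)^{ab}\ket{ba},\qquad
R(p)=\sqrt{1-p}\;I+\ii\sqrt{p}\;X\otimes X\quad(0\le p\le 1).
\]

\begin{definition}[Match Gate Distributions]
$\M(n,d)$ is the class of distributions $x\mapsto|\langle x|W\ket{0^n}|^2$, where $W$ consists of at most $d$ layers of nearest neighbor match gates. The non-local class $\Mnl(n,d)$ is defined in the same way, except that layers of $\fswap$ gates are not counted.
\end{definition}

To act on two distant modes $i<j$, make them adjacent by $\fswap$ gates, apply $R(p)$, and undo the swaps. On basis states the swaps only permute bits and change signs. The result is therefore an operator of the form
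\begin{equation}\label{eq:flip}
\sqrt{1-p}\;I+\ii\sqrt{p}\;F,\qquad F\ket{x}=\pm\ket{x+e_i+e_j},
\end{equation}
where the sign may depend on $x$. We call any such gate a \emph{$p$-flip} on $\{i,j\}$. Moving mode $j$ to position $i+1$ gives a $p$-flip of depth $2(j-i)-1$ that acts only on the interval $[i,j]$. In the non-local model, flips on disjoint pairs cost one layer in total, since all the pairs can be made adjacent at once.

\section{Results}

One family of distributions serves for both theorems and for all depths.

\begin{definition}[Pinned Parities]
Let $3\le L\le n$. A \emph{coloring} is a string $c\in\{0,1\}^n$ with
\[
c_j=0\ \text{ if } j\equiv1 \pmod L,\qquad c_j=1\ \text{ if } j\equiv2\pmod L .
\]
We call these positions \emph{pinned} and the remaining $k$ positions \emph{free}. For $0\le\eta<1/2$, the class $\PP^\eta_{n,L}$ consists of the $2^k$ distributions
\begin{equation}\label{eq:P}
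P_c(x)=U(x)\bigl(1+(1-2\eta)\chi_c(x)\bigr).
\end{equation}
\end{definition}

Thus an even string $x$ has probability $2^{2-n}(1-\eta)$ if $c\cdot x=0$, and $2^{2-n}\eta$ otherwise. We always have $k\ge n-2\lceil n/L\rceil$. For $L=3$ we have $k=\lfloor n/3\rfloor$, and for $L=n$ we have $k=n-2$.

\begin{lemma}[Path Circuit]\label{lem:path}
$\PP^\eta_{n,L}\subset\M(n,8L-4)\cap\Mnl(n,2)$.
\end{lemma}

\begin{proof}
Join each mode $j\ge3$ to the closest mode $\pi(j)<j$ of the same color, and join mode $2$ to $\pi(2)=1$. Apply an $\eta$-flip on the edge $\{1,2\}$ and a $\frac12$-flip on every other edge, in any order. For example, $L=3$ and $c=011\,010\,011$ give the graph
\[
7-6-4-1\overset{\eta}{-}2-3-5-8-9 .
\]

\emph{Output.} Expand the product of the gates \eqref{eq:flip}, applied to $\ket{0^n}$. There is one term for each $b=(b_2,\dots,b_n)$, where $b_j=1$ means that $F$ is chosen on the edge $\{\pi(j),j\}$. This term is a multiple of $\ket{x(b)}$, where
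\[
x(b)=\sum_{j=2}^n b_j\,(e_{\pi(j)}+e_j).
\]
Its squared norm is $2^{2-n}(1-\eta)$ if $b_2=0$, and $2^{2-n}\eta$ otherwise. Since $\pi(j)<j$, the $n-1$ vectors $e_{\pi(j)}+e_j$ are linearly independent and form a basis of $E$. So every even string occurs in exactly one term. Only the edge $\{1,2\}$ joins different colors, so $c\cdot x(b)=b_2$. Hence the output distribution is $P_c$.

\emph{Depth.} The graph consists of two increasing paths that meet only at their starting point $1$. Together they form a single path, so alternate edges give two non-local layers. Any $L$ consecutive positions contain both colors, so $j-\pi(j)\le L$. Along each of the two increasing paths, alternate edges span disjoint intervals. Four rounds, each of local depth at most $2L-1$, therefore implement all the flips.
\end{proof}

\subsection{Statistical Query Lower Bound}

\begin{lemma}\label{lem:sq}
Let $\epsilon\le1/4$. If an algorithm $(\epsilon,\delta)$-learns $\PP^0_{n,L}$, in any representation, from $q$ statistical queries of tolerance $\tau$, then
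\[
q\ge\tau^2\bigl((1-\delta)2^k-1\bigr).
\]
\end{lemma}

\begin{proof}
Under $U$ the bits $x_2,\dots,x_n$ are independent and uniform. All colorings have $c_1=0$, so the $\chi_c$ are orthonormal with respect to $U$. By \eqref{eq:P}, this gives $\tv(P_c,P_{c'})=\frac12\Ex_U|\chi_c-\chi_{c'}|=\frac12$ for $c\ne c'$. By Bessel's inequality, every query $\phi$ satisfies
\begin{equation}\label{eq:bessel}
\sum_c\bigl(\Ex_{P_c}[\phi]-\Ex_U[\phi]\bigr)^2=\sum_c\Ex_U[\phi\chi_c]^2\le\Ex_U[\phi^2]\le1 .
\end{equation}

Let the oracle for $P_c$ answer $\Ex_U[\phi]$ whenever the tolerance allows it, and $\Ex_{P_c}[\phi]$ otherwise. Fix the learner's randomness and follow, for up to $q$ queries, the run in which every answer is $\Ex_U[\phi]$. By \eqref{eq:bessel}, each of these answers is invalid for at most $\tau^{-2}$ colorings. So all but $q\tau^{-2}$ colorings produce this same run. Its output is at distance less than $1/4$ from at most one $P_c$. The learner thus succeeds on at most $q\tau^{-2}+1$ colorings. Averaging over its randomness gives $(1-\delta)2^k\le q\tau^{-2}+1$.
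\end{proof}

\begin{corollary}[Formal version of Informal Theorem~\ref{inf:sq}]\label{cor:sq}
Let $\epsilon\le1/4$ and $\delta\le1/2$. The following bounds hold for $(\epsilon,\delta)$-learning from statistical queries, in any representation.
\begin{enumerate}
\item For $\Mnl(n,d)$ with $d\ge2$, and for $\M(n,d)$ with $d=\Omega(n)$, tolerance $\Omega(2^{-n/3})$ requires $\Omega(2^{n/3})$ queries.
\item For $\M(n,d)$ with $d\ge20$, tolerance $\Omega(2^{-n/9})$ requires $\Omega(2^{n/9})$ queries. This includes depth $\omega(\log n)$ with inverse polynomial tolerance.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Lemmas~\ref{lem:path} and~\ref{lem:sq}. For the first claim take $L=n$ in the non-local case and $L=\min\{n,\lfloor d/8\rfloor\}$ in the local case, so that $k=n-O(1)$. For the second take $L=3$.
\end{proof}

\subsection{Hardness for Learning from Samples}

An \emph{LPN example} with secret $s\in\{0,1\}^k$ and noise rate $\eta$ is a pair $(a,y)$, where $a\in\{0,1\}^k$ is uniform and $y=s\cdot a+\nu$ for an independent bit $\nu$ that equals $1$ with probability $\eta$. We make the same assumption as \cite{Nie23}.

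\begin{conjecture}[LPN]
For some constant $0<\eta<1/2$, no algorithm running in time $\mathrm{poly}(k,1/\epsilon,1/\delta)$ can, for every $s$, use LPN examples to find with probability $1-\delta$ a function that agrees with $a\mapsto s\cdot a$ on more than a $1-\epsilon$ fraction of inputs.
\end{conjecture}

In particular, the assumption rules out recovering $s$ itself efficiently.

\begin{lemma}\label{lem:lpn}
Let $\lambda=1-2\eta$, and suppose that $\mathcal A$ $(\lambda/16,\delta)$-learns an evaluator for $\PP^\eta_{n,L}$ from samples. Then any secret $s\in\{0,1\}^k$ can be recovered from LPN examples with probability at least $1-2\delta$, using one run of $\mathcal A$, $O(k\log(k/\delta))$ calls to the evaluator, and polynomial overhead.
\end{lemma}

\begin{proof}
Let $c$ be the coloring with $s$ in its free positions. Turn each example $(a,y)$ into a string $x$ as follows. Put $a$ in the free positions and fresh uniform bits in the pinned positions $j\ge3$. Choose $x_2$ so that $\sum_{j\text{ pinned}}c_jx_j=y$, and then $x_1$ so that $x\in E$. This needs no knowledge of $s$. Now $x_3,\dots,x_n$ are uniform and independent of $c\cdot x=s\cdot a+y=\nu$. These $n-1$ bits determine an even string, so $x\sim P_c$.

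Run $\mathcal A$ on these samples, and suppose it succeeds and returns an evaluator for $Q$. For $x\in E$ put $g(x)=0$ if $Q(x)>2^{1-n}$, and $g(x)=1$ otherwise. By \eqref{eq:P}, $g(x)\neq c\cdot x$ forces $|Q(x)-P_c(x)|\ge\lambda2^{1-n}$. Hence
\begin{equation}\label{eq:decode}
\Pr_{x\sim U}[g(x)\ne c\cdot x]\le\frac1\lambda\sum_{x\in E}|Q(x)-P_c(x)|\le\frac18 .
\end{equation}
Let $j$ be a free position. If $x\sim U$, then also $x+e_1+e_j\sim U$. So with probability at least $3/4$,
\[
g(x)+g(x+e_1+e_j)=c_1+c_j=c_j .
\]
By Hoeffding's inequality, the majority of $O(\log(k/\delta))$ independent trials is wrong with probability at most $\delta/k$. Doing this for each free position recovers $s$.
\end{proof}

\begin{corollary}[Formal version of Informal Theorem~\ref{inf:lpn}]\label{cor:lpn}
Under LPN, no efficient algorithm learns an evaluator from samples for $\M(n,d)$ with $d\ge20$, or for $\Mnl(n,d)$ with $d\ge2$. This includes local depth $n^{\Omega(1)}$.
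\end{corollary}

\begin{proof}
For secrets of length $k$, apply Lemmas~\ref{lem:path} and~\ref{lem:lpn} with $n=3k$ and $L=3$ in the local case, and with $n=L=k+2$ in the non-local case.
\end{proof}

The reduction runs the learner only once, on $O(k)$ modes, so stronger running time assumptions on LPN carry over as well.

For the statement about states we use, as does \cite{Nie23}, the classical simulability of free fermions \cite{Val02,TD02,Bra05}: given a free fermion state by a match gate circuit, a generating matrix or a covariance matrix, any of its output probabilities can be computed to $m$ bits in time polynomial in $m$ and the size of the description.

\begin{corollary}[Learning a State]\label{cor:state}
Under LPN, for either class in Corollary~\ref{cor:lpn}, no efficient algorithm can use samples from an unknown member $P$ to find, with probability $1-\delta$, a free fermion state whose output distribution is $\epsilon$-close to $P$.
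\end{corollary}

\begin{proof}
Run such an algorithm with $\epsilon=\lambda/32$, and let $Q(x)$ be the output probability of the learned state, computed to additive error $\lambda2^{-n-3}$. Then \eqref{eq:decode} still holds, and the same reduction recovers $s$.
\end{proof}

\section{Conclusion and Discussion}

Both hardness results for free fermion distributions follow from pair flips along one path. The spacing $L$ of the pinned positions trades depth against the length of the secret: depth $8L-4$ hides at least $n-2\lceil n/L\rceil$ bits. The choice $L=n$ gives the exponential bounds of \cite{Nie23}. The choice $L=3$ lowers its depth requirements $\omega(\log n)$ and $n^{\Omega(1)}$ to the constant $20$, which we have not optimized.

Two limitations of \cite{Nie23} remain. Pair flips change the particle number, so the argument does not reach the number preserving case of \cite{AG23}. Also, the reduction from LPN needs to evaluate probabilities, so it does not exclude learning a generator from samples.

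\begin{thebibliography}{KMR+94}

\bibitem[Abs26]{Abs26}
\emph{Absence and Presence of Noise-Robust Quantum Learning Advantage}. Preprint, 2026. arXiv:2612.11662.

\bibitem[AG23]{AG23}
S.~Aaronson and S.~Grewal. Efficient tomography of non-interacting-fermion states. \emph{TQC 2023}. arXiv:2102.10458.

\bibitem[BFJ+94]{BFJ94}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC 1994}, 253--262.

\bibitem[BLR93]{BLR93}
M.~Blum, M.~Luby and R.~Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. Syst. Sci.} 47 (1993), 549--595.

\bibitem[Bra05]{Bra05}
S.~Bravyi. Lagrangian representation for fermionic linear optics. \emph{Quantum Inf. Comput.} 5 (2005), 216--238.

\bibitem[HIN+22]{HIN22}
M.~Hinsche, M.~Ioannou, A.~Nietner, J.~Haferkamp, Y.~Quek, D.~Hangleiter, J.-P.~Seifert, J.~Eisert and R.~Sweke. \emph{A single $T$-gate makes distribution learning hard}. 2022. arXiv:2207.03140.

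\bibitem[Kea98]{Kea98}
M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45 (1998), 983--1006.

\bibitem[KMR+94]{KMR94}
M.~Kearns, Y.~Mansour, D.~Ron, R.~Rubinfeld, R.~E.~Schapire and L.~Sellie. On the learnability of discrete distributions. \emph{STOC 1994}, 273--282.

\bibitem[KZN+26]{KZN26}
T.~A.~Kumar, Y.~Zou, A.-R.~Negari, R.~G.~Melko and T.~H.~Hsieh. \emph{Unlearnable phases of matter}. 2026. arXiv:2602.11262.

\bibitem[Nie23]{Nie23}
A.~Nietner. \emph{Free Fermion Distributions Are Hard to Learn}. 2023. arXiv:2306.04731.

\bibitem[Sz\"o09]{Szo09}
B.~Sz\"or\'enyi. Characterizing statistical query learning: simplified concepts and proofs. \emph{ALT 2009}, 186--200.

\bibitem[TD02]{TD02}
B.~M.~Terhal and D.~P.~DiVincenzo. Classical simulation of noninteracting-fermion quantum circuits. \emph{Phys. Rev. A} 65 (2002), 032325.

\bibitem[Val02]{Val02}
L.~G.~Valiant. Quantum circuits that can be simulated classically in polynomial time. \emph{SIAM J. Comput.} 31 (2002), 1229--1254.

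\end{thebibliography}

\end{document}
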